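\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathbf{T}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\tT}{\widetilde{\mathbf{T}}}
\newcommand{\tK}{\widetilde{\mathbf{K}}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\OT}{\operatorname{OT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dft}{\operatorname{def}}
\newcommand{\asym}{\operatorname{asym}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\eps}{\varepsilon}

\title{Exact Asymptotics and Optimal Sampling\\ for the Sparsified Sinkhorn Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Spar-Sink} method accelerates the Sinkhorn algorithm by keeping about $s$ random entries of an $n\times n$ kernel, chosen with probabilities proportional to $\sqrt{a_ib_j}$. Existing guarantees are upper bounds, which cannot tell what sparsification really costs or which probabilities are best. We answer both questions for the quadratic cost between discretizations of regular densities in $\mathbb{R}^d$, throughout the range $n\log n\ll s\ll n^2$. When the regularization $\eps$ is at most of order $(n/s)^{2/d}$, the error is $(n/s)^{2/d}$ times a constant that we identify. This constant is an integral, along the Brenier map, of the value of a mean-field random transportation problem. For equal weights and negligible $\eps$, that value is the M\'ezard--Parisi constant. For example, between two equally weighted discretizations of any one density on a planar domain $\Omega$, uniform sampling has excess cost asymptotic to $(\pi/6)|\Omega|\,n/s$. For negligible $\eps$ we also minimize the constant over all product probabilities. For histograms on a grid that are related by a volume-preserving Brenier map, the optimum is proportional to $(a_ib_j)^{d/(d+4)}$, and every other exponent can lose an unbounded factor. Thus the square root is right only in dimension four, and images call for a cube root.
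\end{abstract}

\section{Introduction}

Entropic regularization turns optimal transport (OT) into a matrix scaling problem, which the Sinkhorn algorithm solves at a cost of $O(n^2)$ per iteration \citep{cuturi}. \citet{li} reduced this cost to $O(s)$ by retaining $s$ kernel entries at random. Their method, \textsc{Spar-Sink}, treats the transport cost as a sum to be estimated by importance sampling. Since an entry of a plan with marginals $\ba,\bb$ is at most $\sqrt{a_ib_j}$, it is sampled in proportion to that bound. The rule has since been used for multi-block problems \citep{hu} and adapted to semi-relaxed transport \citep{ouyang}. Unlike kernel truncation \citep{schmitzer}, it needs no information about where the mass goes.

The theory of such methods consists of upper bounds. \citet{li} state a bound of order at best $\eps\sqrt{n/s}$, for a positive definite kernel with bounded condition number and growing spectral norm.\footnote{These conditions cannot hold together for large $n$. The trace of the kernel is at most $n$, so its smallest eigenvalue is at most one, and its spectral norm is at most its condition number. We do not use that result.} \citet{ouyang} obtain the order $\eps\sqrt{n/s}$ in the semi-relaxed problem when all kernel entries are bounded below, which excludes $\eps\to0$. Related work gives concentration for scaled random matrices \citep{landa,duan} and upper bounds for linear programs with sampled columns \citep{akchen}. The closest geometric result that we know is due to \citet{frieze}, who study the traveling salesman problem on random points when each pair is available with probability $p$. They prove that a limiting constant exists for fixed $p$, and find the order of magnitude when $p\to0$.

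We ask what the error of \textsc{Spar-Sink} is exactly, and which sampling probabilities minimize it. The answer depends on the length $h=(n/s)^{1/d}$. A ball of radius $h$ around the destination of a point contains many targets, but only $O(1)$ of them are joined to that point by a sampled entry. The point must therefore miss its destination by a distance of order $h$, and it competes with other points for the few good targets. The graph that describes this competition has almost no short cycles. It is the graph of the random assignment problem with \emph{independent} costs \citep{mezard,aldous01}. That model is only an approximation to ordinary Euclidean matching. We show that it becomes exact after sparsification.

Our main theorem gives the error to leading order, with its constant, for nonuniform weights, distinct marginal densities and every dimension. It covers $\eps=0$ and the whole window $\eps\asymp h^2$, where entropy and sparsity blur the plan by comparable amounts. It holds as soon as $s/(n\log n)\to\infty$, whereas for $s=o(n\log n)$ the sampled kernel has empty rows. Having the constant lets us solve the sampling design problem, and the solution differs from the one suggested by importance sampling.

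The proof follows the plan of \citet{aldous92} and \citet{wastlund}: relax the constraints, pass to a limiting tree, and restore the constraints using reserved edges. The new difficulty lies in the last step. A small error in the marginals may have to be carried over a distance much larger than $h$, and cutting the domain into boxes creates too large an error along their boundaries. We solve the relaxed problem by a local algorithm, in the spirit of \citet{nguyen}, and show that its net flux between any two boxes is negligible. The flow across boundaries can then be kept. What remains is repaired on dyadic scales, a device that goes back to \citet{akt}.

Section~\ref{sec:back} fixes notation, and Section~\ref{sec:alg} describes the estimator. Section~\ref{sec:theory} states the theorems, and Section~\ref{sec:ex} evaluates them in the plane. The proofs are in the Appendix.

\section{Background}\label{sec:back}

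We write $\omega_d=\pi^{d/2}/\Gamma(1+d/2)$ for the volume of the unit ball and $|\Omega|$ for the volume of a domain. The dimension $d\ge1$ is fixed, and $o_P(1)$ denotes convergence to zero in probability. We set $0\log0=0$.

\subsection{Entropic Transport and Its Sparsification}

Let $\ba,\bb$ be probability vectors on points $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb{R}^d$, and let $C_{ij}=\|x_i-y_j\|^2$. Let $\U(\ba,\bb)$ be the set of nonnegative matrices with these marginals. With $H(\T)=-\sum_{i,j}T_{ij}(\log T_{ij}-1)$, define
\[
\OT_\eps(\ba,\bb)=\min_{\T\in\U(\ba,\bb)}\langle\T,\C\rangle-\eps H(\T),\qquad \OT=\OT_0 .
\]
For $\eps>0$, the minimizer is a diagonal scaling of the kernel $K_{ij}=e^{-C_{ij}/\eps}$.

Given probabilities $p_{ij}$ with sum one, \textsc{Spar-Sink} puts each pair $(i,j)$ in a set $\mathcal S$ independently with probability $p^*_{ij}=\min(1,sp_{ij})$. It sets $\widetilde K_{ij}=K_{ij}/p^*_{ij}$ on $\mathcal S$ and zero elsewhere, scales $\tK$ to a plan $\tT$, and reports
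\[
\widetilde{\OT}_\eps(\ba,\bb)=\langle\tT,\C\rangle-\eps H(\tT).
\]

\subsection{Random Assignment Problem}

Let $X_{ij}$ be independent standard exponential variables. The limit in probability
\begin{equation}\label{eq:mp}
\mathsf{m}_d=\lim_{N\to\infty}\ \min_{\sigma}\frac1N\sum_{i=1}^N(NX_{i\sigma(i)})^{2/d},
\end{equation}
where $\sigma$ ranges over permutations, is the M\'ezard--Parisi constant in pseudo-dimension $d/2$. \citet{aldous01} proved that $\mathsf m_2=\pi^2/6$. For the other dimensions see \citet{wastlund} and \citet{larsson}; numerically, $\mathsf m_4\approx1.1435$.

\section{Main Algorithm}\label{sec:alg}

\subsection{Product Probabilities and the Entropy Correction}

We consider probabilities of product form,
\begin{equation}\label{eq:prod}
p_{ij}=q_{1,i}\,q_{2,j}/n^2,\qquad \sum_iq_{1,i}=\sum_jq_{2,j}=n .
\end{equation}
This class contains both uniform sampling and the square-root rule. In our setting $sp_{ij}<1$ for large $n$, so division by $p^*_{ij}$ is itself a diagonal scaling and does not affect the plan. Hence
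\begin{equation}\label{eq:sparse}
\tT\in\arg\min\big\{\langle\T,\C\rangle-\eps H(\T):\ \T\in\U(\ba,\bb),\ T_{ij}=0\text{ for }(i,j)\notin\mathcal S\big\}.
\end{equation}
For $\eps>0$, the Sinkhorn plans converge to this minimizer whenever the problem is feasible \citep{csiszar}. We use \eqref{eq:sparse} to define $\tT$ for $\eps=0$ as well.

A sparse plan has less entropy than a dense one. To compare values, we therefore use the corrected estimator
\begin{equation}\label{eq:corr}
\widehat{\OT}_\eps(\ba,\bb)=\widetilde{\OT}_\eps(\ba,\bb)+\eps\sum_{i,j}\widetilde T_{ij}\log p^*_{ij}.
\end{equation}
This is the entropic value associated with the kernel $\tK$. The correction is $-\eps\{\log(n^2/s)+O(1)\}$, so it is larger than the error that we are going to compute when $\eps\asymp(n/s)^{2/d}$.

\subsection{Choice of the Exponent}

The following heuristic suggests the right probabilities; Theorem~\ref{thm:opt} gives the rigorous statement. Suppose that $\ba=\bb$ discretizes a density $f$ on a grid, and that both factors in \eqref{eq:prod} discretize a function $q$. A point $x$ has of order $(s/n)q(x)^2\delta^d$ sampled partners within distance $\delta$. Its mass therefore travels a squared distance of order $(n/s)^{2/d}q(x)^{-4/d}$. Minimizing $\int fq^{-4/d}$ with $\int q$ fixed gives $q\propto f^{d/(d+4)}$. This leads to Algorithm~\ref{alg}, which has the same cost per iteration as \textsc{Spar-Sink}.

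\begin{algorithm}[h]
\caption{Sparsified Sinkhorn algorithm for histograms on a $d$-dimensional grid}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\ba,\bb$, their supports, a budget $s$, and $\eps>0$
\State Draw $\mathcal S$ and form $\tK$, using $p_{ij}\propto(a_ib_j)^{d/(d+4)}$
\State Run Sinkhorn iterations on $\tK$ to obtain $\tT$
\State \textbf{Output:} $\tT$ and the corrected value \eqref{eq:corr}
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We first extend \eqref{eq:mp} to unequal masses and positive regularization. Put $\Lambda_\theta=\Gamma(1+d/2)\,\theta^{d/2}$. Throughout, a term of the form $\theta\log(\cdot)$ is zero when $\theta=0$.

\begin{theorem}\label{thm:mf}
Let $r>0$ and $\theta\ge0$. Suppose $n_1,n_2\to\infty$ with $n_2/n_1\to r$, and put $N=\sqrt{n_1n_2}$. Then
\[
\min_{\T\in\U(\mathbf 1/n_1,\,\mathbf 1/n_2)}\sum_{i,j}T_{ij}\big\{(NX_{ij})^{2/d}+\theta\log(N\Lambda_\theta T_{ij})\big\}
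\]
converges in probability to a constant $\Psi_d(r,\theta)$. The function $\Psi_d$ is continuous and strictly positive, and $\Psi_d(1,0)=\mathsf m_d$. Moreover, $\Psi_d(r,\theta)/\theta\to0$ as $\theta\to\infty$, locally uniformly in $r$.
\end{theorem}

The next theorem is our main result. The supports, the weights, $s$ and $\eps$ all depend on $n$.

\begin{theorem}\label{thm:main}
Put $h=(n/s)^{1/d}$, and assume the following.
\begin{itemize}
\item[(i)] $\Omega_1,\Omega_2\subset\mathbb{R}^d$ are bounded convex domains. They carry probability measures $\mu,\nu$ whose densities $f,g$ are continuous and positive on the closures. The Brenier map $\tau$ from $\mu$ to $\nu$ is a $C^1$ diffeomorphism from $\overline\Omega_1$ to $\overline\Omega_2$.
\item[(ii)] $s/(n\log n)\to\infty$ and $s/n^2\to0$.
\item[(iii)] $x_i\in\overline\Omega_1$ and $y_j\in\overline\Omega_2$. There are partitions $\{\mathcal A_i\}$ of $\Omega_1$ and $\{\mathcal B_j\}$ of $\Omega_2$ with $\mu(\mathcal A_i)=a_i$ and $\nu(\mathcal B_j)=b_j$, such that $\mathcal A_i$ lies within distance $o(h)$ of $x_i$ and $\mathcal B_j$ within distance $o(h)$ of $y_j$, uniformly.
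\item[(iv)] There are positive continuous functions $\alpha,q_1$ on $\overline\Omega_1$ and $\beta,q_2$ on $\overline\Omega_2$ such that $na_i-\alpha(x_i)$, $nb_j-\beta(y_j)$, $q_{1,i}-q_1(x_i)$ and $q_{2,j}-q_2(y_j)$ tend to zero uniformly.
\end{itemize}
Regard $g,\beta,q_2$ as functions on $\Omega_1$ by composing them with $\tau$, and define
\[
r=\frac\alpha\beta,\qquad \rho=\omega_d\,q_1q_2\sqrt{\frac{fg}{\alpha\beta}},\qquad
J(\theta)=\int\rho^{-2/d}\,\Psi_d\big(r,\theta\rho^{2/d}\big)\,d\mu .
\]
Then \eqref{eq:sparse} is feasible with probability tending to one, and the following hold.
\begin{itemize}
\item[(a)] If $\eps/h^2\to0$, which includes $\eps=0$, then
\[
\langle\tT,\C\rangle=\OT(\ba,\bb)+(n/s)^{2/d}\,\{J(0)+o_P(1)\}.
\]
\item[(b)] If $\eps/h^2\to\theta\in(0,\infty)$, then
\[
\widehat{\OT}_\eps(\ba,\bb)=\OT_\eps(\ba,\bb)+(n/s)^{2/d}\,\{J(\theta)+o_P(1)\}.
\]
\end{itemize}
\end{theorem}

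The requirement on $\tau$ in condition (i) holds when $\mu=\nu$, and for smooth positive densities on smooth uniformly convex domains \citep{caffarelli}. Condition (ii) is the sparse regime above the threshold for empty rows. Conditions (iii) and (iv) cover histograms on regular grids in a cube, because (ii) gives $n^{-1/d}=o(h)$. They also cover independent samples with equal weights, conditionally on the samples, if $s=o(n^2/\log n)$ for $d\ge3$ or $s=o(n^2/\log^{3/2}n)$ for $d=2$. Indeed, the partitions in (iii) then exist with radius $O((\log n/n)^{1/d})$ and $O(n^{-1/2}\log^{3/4}n)$, respectively \citep{garcia}.

Part (b) describes budgets $s\sim\theta^{d/2}n\eps^{-d/2}$. There the error, in units of $\eps$, converges to $J(\theta)/\theta$. By Theorem~\ref{thm:mf}, this limit is always positive, diverges as $\theta\to0$, and vanishes as $\theta\to\infty$.

Finally, we minimize the constant in part (a).

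\begin{theorem}\label{thm:opt}
In the setting of Theorem~\ref{thm:main}, put $\gamma=d/(d+4)$ and $G=\Psi_d(r,0)\,(\omega_d^2\alpha\beta fg)^{-1/d}$.
\begin{itemize}
\item[(a)] The minimum of $J(0)$ over product probabilities satisfying (iv) is $J_*=(\int G^\gamma d\mu)^{1/\gamma}$. It is attained exactly when $q_1/\alpha=q_2/\beta=G^\gamma/\int G^\gamma d\mu$.
\end{itemize}
Suppose further that the supports are evenly spread over domains of unit volume, that is, $\alpha=f$ and $\beta=g$. Let $J_\kappa$ be the value of $J(0)$ for $p_{ij}\propto(a_ib_j)^\kappa$.
\begin{itemize}
\item[(b)] If $\det\nabla\tau\equiv1$, then $J_\gamma=J_*$ and
\begin{equation}\label{eq:kappa}
J_\kappa=\mathsf m_d\,\omega_d^{-2/d}\Big(\int f^\kappa dx\Big)^{4/d}\int f^{1-4\kappa/d}\,dx .
\end{equation}
For every $\kappa\ne\gamma$, the ratio $J_\kappa/J_*$ is unbounded over $f$, even with $\mu=\nu$.
\item[(c)] If $1/r_0\le\det\nabla\tau\le r_0$, then $J_\gamma/J_*$ is bounded by a constant that depends only on $d$ and $r_0$, and that tends to one as $r_0\to1$.
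\end{itemize}
\end{theorem}

The optimizer in (a) involves the unknown map $\tau$. Parts (b) and (c) show that Algorithm~\ref{alg}, which uses only the histograms, is optimal for incompressible motion. They also show that it is the only power rule whose loss stays bounded as the contrast of the histograms grows.

\section{Examples in the Plane}\label{sec:ex}

Let $d=2$ and $\eps=o(n/s)$. Since $\mathsf m_2/\omega_2=\pi/6$, the constant is explicit whenever $r\equiv1$.

\subsection{Point Clouds}

For equal weights and uniform sampling, $\alpha=\beta=q_1=q_2=1$. Using $\det\nabla\tau=f/g$, we obtain
\[
\frac sn\big\{\langle\tT,\C\rangle-\OT(\ba,\bb)\big\}\ \longrightarrow\ \frac\pi6\int_{\Omega_1}\sqrt{\det\nabla\tau}\,dx\ \le\ \frac\pi6\sqrt{|\Omega_1||\Omega_2|}
\]
in probability. When $\mu=\nu$, the limit is $\pi|\Omega_1|/6$ for every density.

One may instead spend the same $s$ entries on random mini-batches of size $s/n$. For two uniform samples on the unit square, the expected cost is then asymptotic to $(n/s)\log(s/n)/(2\pi)$ \citep{ast}. Sampling individual entries removes this logarithm.

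\subsection{Images}

For two images on the unit square whose Brenier map preserves area, \eqref{eq:kappa} gives Table~\ref{tab}. The square-root rule is never worse than uniform sampling, which agrees with the ordering observed by \citet{li}. However, for a bright object that fills a tenth of a dark frame, the cube root reduces the limiting error by a further factor of about ten.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
$p_{ij}\propto$ & $1$ & $(a_ib_j)^{1/2}$ & $(a_ib_j)^{1/3}$\\
\hline
General intensity $f$ & $1$ & $(\int f^{1/2})^2$ & $(\int f^{1/3})^3$\\
Uniform object of area $A$ & $1$ & $A$ & $A^2$\\
\hline
\end{tabular}
\caption{Limiting excess cost in units of $\pi n/(6s)$. In the last row, the background intensity tends to zero after $n\to\infty$.}\label{tab}
\end{table}

\section{Concluding Remarks}

Random sparsification regularizes optimal transport at the length $(n/s)^{1/d}$, and at that length the problem becomes a mean-field transportation problem. This determines both the error and the best product probabilities. Our results are limits in fixed dimension. We have not proved a rate of convergence or tested how large $n$ must be. We have also not treated $\eps\gg(n/s)^{2/d}$, the optimal probabilities for $\theta>0$, or the unbalanced and barycenter problems.

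\appendix
\section{Technical Details}

A \emph{network} is a bipartite graph on sources and targets, with masses $m_v\in[0,M]$, edge costs $w_e\ge0$ and a temperature $\theta\ge0$. Here $M\ge1$, and the two sides have equal total mass. A \emph{flow} assigns a value $t_e\in[0,M]$ to each edge, and $t(v)$ is the sum of these values at $v$. A flow is \emph{partial} if $t(v)\le m_v$ for all $v$, and \emph{exact} if equality holds for all $v$. The deficiency $\dft(t)$ of a partial flow is the sum of $m_v-t(v)$ over the sources. Define
\[
\mathcal E(t)=\sum_e(w_et_e+\theta t_e\log t_e),\qquad
F_L(t)=\mathcal E(t)+L\sum_v\{t(v)-m_v\}^2 .
\]
Let $\mathcal E^*$ be the minimum of $\mathcal E$ over exact flows, or $\infty$ if there is none. Then $\min F_L\le\mathcal E^*$.

When the masses are positive, the \emph{trimming} of a flow $t$ is $\bar t_{ij}=t_{ij}\min\{1,m_i/t(i),m_j/t(j)\}$. It is partial, and
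\begin{equation}\label{eq:trim}
\|t-\bar t\|_1+\dft(\bar t)\le3\sum_v|t(v)-m_v| .
\end{equation}

A sequence of random networks is \emph{regular} if it has the following properties. The $n$th network has at most $Mn$ vertices, deterministic masses, and temperature $\theta_n\le M$. The states of the pairs, meaning their presence and cost, are independent. At each vertex, the expected number of edges of cost at most $w$ is at most $M(1+w)^{d/2}$. For such a sequence, $\Xi=\sum_eMe^{-w_e/(2M)}$ satisfies $\E\,\Xi\le Cn$. Here and below, $C$ is a constant that may change from line to line and does not depend on $n$, $L$, or the level $k_0$ introduced later.

\subsection{A Local Solution of the Relaxed Problem}

We repeatedly use the elementary bound
\begin{equation}\label{eq:fen}
wt+\theta t\log t\ge-\Theta e^{-w/\Theta}\qquad(w,t\ge0,\ \ \Theta\ge\theta,\ \ \Theta>0).
\end{equation}

\begin{lemma}\label{lem:pert}
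For flows $t,t'$, any positive $\Theta\ge\theta$, and any $A\ge\theta(1+\log M)$,
\[
\mathcal E(t')\le\mathcal E(t)+\sum_ew_e(t'_e-t_e)_++A\|t'-t\|_1+\Theta e^{-A/\Theta}\sum_ee^{-w_e/\Theta}.
\]
\end{lemma}

\begin{proof}
On an edge where the flow increases, use that the derivative of $t\log t$ is at most $1+\log M$. On an edge where it decreases by $\delta>0$, we have $t'\log t'-t\log t\le-\delta\log t\le-\delta\log\delta$. The energy of that edge therefore changes by at most $A\delta-\{(w+A)\delta+\theta\delta\log\delta\}$. Now apply \eqref{eq:fen}.
\end{proof}

Given $L\ge1$ and integers $R,\ell,I$, define a flow $t^L$ as follows. Discard the edges of cost greater than $R$. Then discard all edges at vertices whose remaining degree exceeds $\ell$. On the resulting graph, run $I$ proximal gradient steps for $F_L$, starting from zero, with step size $1/(4L\ell)$. The quadratic penalty is the smooth part. The proximal part consists of $\mathcal E$ and the constraints $t_e\in[0,M]$, and it separates over edges.

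\begin{lemma}\label{lem:alg}
One can choose $R,\ell,I$, depending only on $L,M,d$, such that $\E\{F_L(t^L)-\min F_L\}\le n/L$ in every regular sequence.
\end{lemma}

\begin{proof}
Lowering $t(v)$ by $\delta$ raises $\{t(v)-m_v\}^2$ by at most $2M\delta$. Hence setting a flow to zero on a set of edges raises $F_L$ by at most the sum, over those edges, of $(4LM-w_e)t_e-\theta t_e\log t_e$.

If $w_e>R\ge8LM$, this term is at most $Me^{-w_e/(2M)}$ by \eqref{eq:fen}. The first deletion thus raises $\min F_L$ by at most $n/(3L)$ in expectation when $R$ is large. For any edge, the term is at most $4LM^2+M$. The second deletion removes at most $\sum_v\deg(v)^2/\ell$ edges, and the degrees after the first deletion have bounded second moments. So it also costs at most $n/(3L)$ in expectation when $\ell$ is large.

On the remaining graph, the gradient of the penalty is $4L\ell$-Lipschitz. For a convex composite problem whose smooth part has a $B$-Lipschitz gradient, $I$ proximal gradient steps of size $1/B$ from zero have error at most $B\|t^*\|_2^2/(2I)$, where $t^*$ is a minimizer \citep[Theorem~10.21]{beck}. Here $\|t^*\|_2^2\le M^3\ell n$, so the error is at most $n/(3L)$ when $I$ is large.
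\end{proof}

Fix these choices, and call an edge \emph{short} if its cost is at most $R$. The values $t^L_e$ and $\bar t^L_e$ depend only on a ball of bounded radius around $e$ in the graph of short edges. For a given ball, they are continuous in its costs, its masses and $\theta$. Changing the state of one pair has no effect unless the pair is a short edge before or after the change. In that case the degree cap ensures that only boundedly many values change. The Efron--Stein inequality therefore gives
\begin{equation}\label{eq:es}
\operatorname{Var}(Y)\le C(L)\,\E\,\#\{\text{short edges among the pairs on which $Y$ depends}\}
\end{equation}
for $Y=F_L(t^L)$, and for any sum $Y$ of the values $\bar t^L_e$ over a fixed set of pairs.

For $z=(\alpha,\beta,\rho,\theta)\in(0,\infty)^3\times[0,\infty)$, let $\mathcal T_z$ be the following version of the Poisson weighted infinite tree of \citet{aldous92}. Sources have mass $\alpha$, targets have mass $\beta$, and the temperature is $\theta$. The children of a vertex have the opposite type. The costs of the edges to them form a Poisson process, whose mean on $[0,w]$ is $\rho\sqrt{\alpha/\beta}\,w^{d/2}$ at a source and $\rho\sqrt{\beta/\alpha}\,w^{d/2}$ at a target. By locality, $t^L$ is defined on this tree. Write $\E_1$ and $\E_2$ for expectations when the root $v$ is a source and a target, respectively, and put
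\[
\phi_L(z)=\frac1\alpha\,\E_1\Big[\sum_{e\ni v}(w_et^L_e+\theta t^L_e\log t^L_e)+L\{t^L(v)-\alpha\}^2\Big]+\frac1\beta\,\E_2\Big[L\{t^L(v)-\beta\}^2\Big].
\]
The integrands are bounded and local, and the law of each ball is weakly continuous in $z$. Hence $\phi_L$ is continuous.

\begin{lemma}\label{lem:loc}
In a regular sequence, suppose that $\theta_n\to\theta$ and that the probability of being a short edge tends to zero uniformly over pairs. Let $v_n$ be a vertex. Suppose that, uniformly over the vertices that can be reached from $v_n$ by any fixed number of short edges, the mass and the expected number of edges of cost at most $w$ converge to their values in $\mathcal T_z$, for each $w\le R$. Then each ball around $v_n$ in the graph of short edges converges in law to the corresponding ball of $\mathcal T_z$. If we condition on a given edge at $v_n$ whose cost tends to $w<R$, the limit consists of two independent trees whose roots are joined by an edge of cost $w$.
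\end{lemma}

\begin{proof}
Explore the ball in breadth-first order. At each step, the costs of the new short edges form a superposition of independent, uniformly rare points. Omitting the finitely many vertices already found changes its mean measure by $o(1)$, so it converges to the stated Poisson process. The probability of an additional edge between vertices already found tends to zero. Conditioning on one pair does not affect the other pairs.
\end{proof}

In particular, the expectations of the bounded local quantities above converge to their values on the tree.

\subsection{Restoring the Marginals}

In this subsection, a flow may use any source--target pair, but it may be increased only on edges of the random graph. The temperature plays no role. Put $c=1/(100M^2)$.

\begin{lemma}\label{lem:aug}
There is $\Delta_*=\Delta_*(M)$ with the following property. Let $N$ vertices have deterministic masses in $[0,M]$, with total mass $W\ge N/M$ on each side. Let the graph $\mathcal G$ contain each source--target pair independently with probability at least $\Delta/N$, where $\Delta\ge\Delta_*$. With probability at least $1-e^{-c\Delta}$, every partial flow $t$ admits a partial flow $t'$ such that
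\[
t'\le t\text{ outside }\mathcal G,\qquad \|t'-t\|_1\le\Delta\dft(t),
\]
and one of the two sides has fewer than $Ne^{-c\Delta}$ vertices with $t'(v)<m_v$.
\end{lemma}

\begin{proof}
By thinning, assume that every probability equals $p=\Delta/N\le1$. Let $X$ be a set of $x\le x_0=\lceil2/p\rceil$ vertices on one side, and let $\mathcal N(X)$ be its set of neighbors. The mass $m(\mathcal N(X))$ is a sum of independent variables in $[0,M]$. Since $px\le3$, its mean is at least
\[
W(1-e^{-px})\ge0.3\,Wpx\ge0.3\,\Delta x/M .
\]
For $x=x_0$, the mean is also at least $0.86\,W$. By Chernoff's bound, the mass is below $0.6$ times its mean with probability at most $e^{-2.4c\Delta x}$. If $x\ge Ne^{-c\Delta}$, there are at most $(eN/x)^x\le e^{(1+c\Delta)x}$ choices of $X$. For large $\Delta$ we have $x_0\ge Ne^{-c\Delta}$, and any larger set contains a set of size $x_0$. A union bound now shows that, with probability at least $1-e^{-c\Delta}$, every one-sided set $X$ with $|X|\ge Ne^{-c\Delta}$ satisfies
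\begin{equation}\label{eq:exp}
m(\mathcal N(X))\ge2M|X|\qquad\text{or}\qquad m(\mathcal N(X))>W/2 .
\end{equation}

Assume \eqref{eq:exp}. Among the partial flows $t'$ with $t'\le t$ outside $\mathcal G$ and $\|t'-t\|_1\le\Delta\{\dft(t)-\dft(t')\}$, choose one of least deficiency. It exists by compactness. Call a walk \emph{alternating} if it goes from sources to targets along $\mathcal G$, and from targets to sources along pairs with $t'>0$. No alternating walk of length at most $\Delta$ leads from an unsaturated source to an unsaturated target. Otherwise, pushing a small amount along a path contained in the walk would contradict the choice of $t'$.

Suppose that both sides have at least $Ne^{-c\Delta}$ unsaturated vertices. Let $X_0$ be the set of unsaturated sources, and let $X_{k+1}$ be the set of sources that send positive flow to $\mathcal N(X_k)$. As long as $2k+1\le\Delta$, all of $\mathcal N(X_k)$ is saturated, so $m(X_{k+1})\ge m(\mathcal N(X_k))$. By \eqref{eq:exp}, either $|X_{k+1}|\ge2|X_k|$ or $m(\mathcal N(X_k))>W/2$. The size can double at most $2c\Delta$ times in succession. Thus a set of sources of mass greater than $W/2$ can be reached from $X_0$ by alternating walks of length at most $4c\Delta+2$.

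Run the same argument backward from the unsaturated targets. It gives a set of sources of mass greater than $W/2$, each of which reaches an unsaturated target in at most $4c\Delta+1$ steps. The two sets intersect, and $8c\Delta+3\le\Delta$. This is a contradiction.
\end{proof}

We apply this lemma on successive scales. A \emph{hierarchy} consists of finite families of cells at levels $k=k_0,\dots,k_1$. There is one cell at level $k_1$, and every other cell has a parent at the next level. A cell $Q$ has a vertex set $V_Q$ and deterministic masses $m^Q_v\in[0,M]$, which vanish outside $V_Q$. The masses of a parent are the sums of those of its children. Different cells may share vertices. With $\Delta_k=\lambda2^{kd}$ for a constant $\lambda>0$, we require the following.
\begin{itemize}
\item[(H1)] Both sides of each cell $Q$ have the same total mass, which is at least $|V_Q|/M$. At each level, $\sum_Q|V_Q|\le Mn$.
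\item[(H2)] In a random graph with independent pairs, each source--target pair of a level-$k$ cell $Q$ is an edge of cost at most $M4^k$ with probability at least $\Delta_k/|V_Q|$.
\item[(H3)] $\Delta_{k_0}\ge\Delta_*$ and $\Delta_{k_1}/\log n\to\infty$.
\end{itemize}

\begin{lemma}\label{lem:comp}
Under (H1)--(H3), there is a random variable $Z\ge0$ with $\E Z\le Cne^{-c\Delta_{k_0}/2}$ such that the following holds with probability $1-o(1)$. Whenever $t$ is a sum of partial flows, one for each level-$k_0$ cell, there is an exact flow $t'$ for the top cell with $t'\le t$ outside the random graph and
\begin{equation}\label{eq:comp}
\sum_ew_e(t'_e-t_e)_++\|t'-t\|_1\le C2^{k_0(d+2)}\dft(t)+Z .
\end{equation}
The constant $C$ depends only on $M,\lambda,d$.
\end{lemma}

\begin{proof}
Call a level-$k$ cell \emph{good} if the conclusion of Lemma~\ref{lem:aug} holds there for $\Delta_k$ and the edges of cost at most $M4^k$. Process the levels in increasing order. Apply Lemma~\ref{lem:aug} in each good cell, leave the other cells unchanged, and pass to each parent the sum of the flows of its children. After level $k$, the total deficiency is at most
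\[
Y_k=\sum_QM|V_Q|\big(e^{-c\Delta_k}+\mathbf 1\{Q\text{ is not good}\}\big),
\]
where the sum is over level $k$. Thus $\E Y_k\le2M^2ne^{-c\Delta_k}$. Level $k$ contributes to the left side of \eqref{eq:comp} at most $(1+M4^k)\Delta_k$ times the deficiency before that level. So \eqref{eq:comp} holds with $Z=\sum_{k>k_0}(1+M4^k)\Delta_kY_{k-1}$, whose mean satisfies the stated bound.

By (H3), the top cell $Q$ is good with probability $1-o(1)$, and $|V_Q|e^{-c\Delta_{k_1}}<1$ for large $n$. One of its sides is then fully saturated, and hence so is the other.
\end{proof}

Suppose that $t\le t^L$ is a partial flow in a regular sequence, and that an exact flow $t'$ satisfies \eqref{eq:comp}. Since $(t'-t^L)_+\le(t'-t)_+$, Lemma~\ref{lem:pert} gives, for $A\ge M(1+\log M)$,
\begin{equation}\label{eq:up}
\mathcal E^*\le F_L(t^L)+A\big\{\|t^L-t\|_1+C2^{k_0(d+2)}\dft(t)+Z\big\}+e^{-A/M}\,\Xi .
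\end{equation}

\subsection{Proof of Theorem~\ref{thm:mf}}

\emph{Step 1: bounds that are uniform in $L$.} Let $z=(\alpha,\beta,\rho,\theta)$ range over a compact set. Consider the complete bipartite network with $n_1$ sources of mass $W/n_1\to\alpha$, with $n_2$ targets of mass $W/n_2\to\beta$, and with costs $(NX_{ij}/\rho)^{2/d}$. With $N$ in the role of $n$, this is a regular sequence for a common $M$. Lemma~\ref{lem:loc} and \eqref{eq:es} show that $F_L(t^L)/W\to\phi_L(z)$ in mean square.

Use the hierarchy that has the whole network as its only cell at each level, with $k_1=\lfloor d^{-1}\log_2N\rfloor$. For $k\le k_1$,
\[
\mathbb P(w_{ij}\le4^k)=1-e^{-\rho2^{kd}/N}\ge(1-e^{-\rho})2^{kd}/N .
\]
Hence (H1)--(H3) hold with a common $\lambda$ for all large $k_0$. Applying Lemma~\ref{lem:comp} to $t=0$ with one such $k_0$ shows that $\mathcal E^*\le CN$ with probability at least $1/2$. By Lemma~\ref{lem:alg}, $F_L(t^L)\le\mathcal E^*+4N$ with probability at least $3/4$. Therefore $\phi_L(z)\le C$. On the other hand, \eqref{eq:fen} gives
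\[
F_L(t)\ge\frac12\sum_ew_et_e+L\sum_v\{t(v)-m_v\}^2-\Xi .
\]
Take expectations at $t=t^L$ and pass to the limit. For either type of root $v$ in $\mathcal T_z$, we get
\begin{equation}\label{eq:apriori}
\E\sum_{e\ni v}w_et^L_e\le C,\qquad \E|t^L(v)-m_v|\le CL^{-1/2}.
\end{equation}

\emph{Step 2: convergence.} Apply Lemma~\ref{lem:comp} to $t=\bar t^L$. By \eqref{eq:trim} and \eqref{eq:apriori}, the error terms in \eqref{eq:up}, divided by $N$, have expectation at most
\begin{equation}\label{eq:small}
C\big\{A2^{k_0(d+2)}L^{-1/2}+Ae^{-c\Delta_{k_0}/2}+e^{-A/M}\big\}+o(1).
\end{equation}
This is arbitrarily small if we choose first $A$, then $k_0$, and then $L$ large. Lemma~\ref{lem:alg} supplies the matching lower bound on $\mathcal E^*$. By Markov's inequality, for each $\zeta\in(0,1/2)$ and all sufficiently large $L$, uniformly in $z$,
\[
\limsup_{N\to\infty}\mathbb P\big(|\mathcal E^*/W-\phi_L(z)|>\zeta\big)\le\zeta .
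\]
Any two such functions $\phi_L$ differ by at most $2\zeta$. Hence $\phi_L$ converges uniformly on our compact set to a continuous function $\phi$, and $\mathcal E^*/W\to\phi(z)$ in probability. In particular, $\phi$ does not depend on $M$.

Substituting $t=W\T$ proves the convergence in the theorem, with $\Psi_d(r,\theta)=\phi(\sqrt r,1/\sqrt r,1,\theta)+\theta\log\Lambda_\theta$. This function is continuous. Since $W/N\to\sqrt{\alpha\beta}$ and $\Lambda_{\theta\rho^{2/d}}=\rho\Lambda_\theta$, the same substitution gives
\begin{equation}\label{eq:scale}
\phi(\alpha,\beta,\rho,\theta)=\rho^{-2/d}\,\Psi_d\big(\alpha/\beta,\theta\rho^{2/d}\big)+\theta\log\frac{\sqrt{\alpha\beta}}{\rho\Lambda_\theta}.
\end{equation}
Birkhoff's theorem gives $\Psi_d(1,0)=\mathsf m_d$.

\emph{Step 3: positivity.} From now on take $\rho=1$ and $W=N$. For $\theta=0$, charging each source its cheapest edge gives $\Psi_d(r,0)\ge r^{-1/d}\Gamma(1+2/d)$.

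For $\theta>0$, define $t^\circ_e=e^{-w_e/\theta}/\Lambda_\theta$ and $Y_v=t^\circ(v)/m_v$. Since $\Lambda_\theta=\int_0^\infty e^{-w/\theta}\,d(w^{d/2})$, we have
\begin{equation}\label{eq:var}
\E Y_v\to1,\qquad m_v\operatorname{Var}(Y_v)\to2^{-d/2}/\Lambda_\theta .
\end{equation}
The variables $Y_i$ of the sources are independent, and they converge in law to a nonconstant Poisson sum $Y$. Jensen's inequality in each row gives $\mathcal E^*/N+\theta\log\Lambda_\theta\ge-(\theta/n_1)\sum_i\log Y_i$. Now use $-\log y\ge1-y+\min(1,y-1-\log y)$ and Chebyshev's inequality. This yields
\[
\Psi_d(r,\theta)\ge\theta\,\E\min(1,Y-1-\log Y)>0 .
\]

\emph{Step 4: large $\theta$.} Lemmas~\ref{lem:pert} and~\ref{lem:comp} do not require $\theta\le M$, so we keep $M$ fixed. For large $\theta$, the array $t^\circ$ is a flow, and $\mathcal E(t^\circ)/N\to-\theta\log\Lambda_\theta$ in probability. By \eqref{eq:var}, $\E\sum_v|t^\circ(v)-m_v|\le C\theta^{-d/4}N+o(N)$. Trim $t^\circ$ and complete it by Lemma~\ref{lem:comp}, using the least $k_0$ with $c\Delta_{k_0}\ge(d/2)\log\theta$. Then $2^{k_0(d+2)}\le C\log^3\theta$ and $\E Z\le C\theta^{-d/4}N$. Lemma~\ref{lem:pert}, with $\Theta=\theta$ and $A=d\theta\log\theta$, and Markov's inequality give
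\[
\Psi_d(r,\theta)\le C\theta^{1-d/4}\log^4\theta,
\]
locally uniformly in $r$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{The network.} Write $\tau=\nabla u$ with $u$ convex, and let $u^*$ be its conjugate. Define
\[
D(x,y)=2\{u(x)+u^*(y)-\langle x,y\rangle\}.
\]
On the convex set $\overline\Omega_2$, the function $u^*$ has a continuous positive definite Hessian, which equals $\nabla\tau(x)^{-1}$ at $\tau(x)$. By Taylor's formula, $D(x,y)\asymp\|y-\tau(x)\|^2$ everywhere, and
\begin{equation}\label{eq:taylor}
D(x,y)=\{1+o(1)\}\,(y-\tau(x))^\top\nabla\tau(x)^{-1}(y-\tau(x))
\end{equation}
uniformly as $y-\tau(x)\to0$.

Form the network with edge set $\mathcal S$, masses $na_i$ and $nb_j$, costs $w_{ij}=D(x_i,y_j)/h^2$, and temperature $\theta_n=\eps/h^2\to\theta\in[0,\infty)$. The difference $C_{ij}-h^2w_{ij}$ is a function of $i$ plus a function of $j$. Its average under a plan is therefore a constant $c_n$, and the substitution $t=n\T$ gives
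\begin{equation}\label{eq:reduce}
\widetilde{\OT}_\eps(\ba,\bb)=c_n+h^2\mathcal E^*/n-\eps(1+\log n).
\end{equation}

Place source $i$ at $\tau(x_i)$ and target $j$ at $y_j$. By (iii) and (iv), a ball of radius $\delta h$ contains at most $Cnh^d(1+\delta)^d$ vertices. Also $p^*_{ij}=q_{1,i}q_{2,j}/(nh^d)$, where $nh^d=n^2/s\to\infty$. The sequence is thus regular.

Next, center the configuration at points that converge to an interior point $y=\tau(x)$, and magnify it by $1/h$. By (iii) and (iv), the counting measures of the sources and of the targets, divided by $nh^d$, converge vaguely to $g/\alpha$ and $g/\beta$ times Lebesgue measure. By \eqref{eq:taylor}, the region of cost at most $w$ converges to an ellipsoid of volume $\omega_dw^{d/2}\sqrt{\det\nabla\tau}=\omega_dw^{d/2}\sqrt{f/g}$. The expected number of edges of cost at most $w$ at a source therefore tends to
\[
q_1q_2\,(g/\beta)\,\omega_d\sqrt{f/g}\;w^{d/2}=\rho\sqrt{\alpha/\beta}\;w^{d/2}.
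\]
At a target, it tends to $\rho\sqrt{\beta/\alpha}\,w^{d/2}$. So Lemma~\ref{lem:loc} applies with $z(x)=(\alpha,\beta,\rho,\theta)$.

We take $M$ large enough for this network and for the mean-field networks with parameters $z_\eta(x)=(\alpha,\beta,(1-\eta)\rho,\theta)$, for $0\le\eta\le1/2$. Bounded convergence and \eqref{eq:es} give
\begin{equation}\label{eq:lln}
F_L(t^L)/n\to\int\phi_L(z(x))\,d\mu(x)\quad\text{in probability}.
\end{equation}
By Lemma~\ref{lem:alg} and the uniform convergence of $\phi_L$,
\begin{equation}\label{eq:lower}
\mathcal E^*/n\ge\int\phi(z(x))\,d\mu(x)-o_P(1).
\end{equation}

\emph{The cells.} Since $\Omega_2$ is bounded and convex, its closure is a bi-Lipschitz image of $[0,1]^d$. Put $k_1=\lfloor\log_2(1/h)\rfloor$. For $0\le k\le k_1$, the level-$k$ cells are the images of the dyadic cubes of side $2^{k-k_1}$. Such a cell $Q$ has diameter $O(2^kh)$ and volume $\asymp(2^kh)^d$. The part of $Q$ within distance $\delta h$ of $\Omega_2\setminus Q$ has volume at most $C\delta2^{-k}|Q|$. Define
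\[
m^Q_i=n\mu(\mathcal A_i\cap\tau^{-1}Q),\qquad m^Q_j=n\nu(\mathcal B_j\cap Q),
\]
and let $V_Q$ be the set of vertices for which this mass is positive. Each side of $Q$ has mass $n\nu(Q)$, and $|V_Q|\asymp nh^d2^{kd}$. Every pair in $V_Q$ has cost $O(4^k)$ and sampling probability $\asymp2^{kd}/|V_Q|$. Finally, $2^{k_1d}\asymp s/n\gg\log n$.

Fix a level $k_0$. A vertex is \emph{whole} if it belongs to only one cell of this level. By (iii), the other vertices carry a fraction $o(1)$ of the mass of each cell. For cells $Q,Q'$ of this level, let $t(Q,Q')$ be the flow from the whole sources of $Q$ to the whole targets of $Q'$. Put
\[
\asym(t)=\sum_{Q,Q'}|t(Q,Q')-t(Q',Q)| .
\]
To \emph{balance} a partial flow, first delete the flow at vertices that are not whole. Then, for each pair of cells, scale down the larger of the two opposite flows until it equals the smaller. This removes at most $\asym(t)+o(n)$ of flow.

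Fix $\eta\in(0,1/2)$. Write $\mathcal S$ as the union of independent graphs $\mathcal S'$ and $\mathcal S''$, whose edge probabilities are $(1-\eta)p^*_{ij}$ and at least $\eta p^*_{ij}$, respectively. From now on, $t^L$ is computed on $\mathcal S'$, so that \eqref{eq:lln} holds with $z_\eta$ in place of $z$. Call a level-$k_0$ cell \emph{leaky} if $\sum_{Q'\ne Q}\bar t^L(Q,Q')>n\nu(Q)/2$.

\begin{lemma}\label{lem:flux}
For fixed $L$ and $k_0$, we have $\E\asym(\bar t^L)=o(n)$. Moreover, there is $k_*$, independent of $L$, such that for $k_0\ge k_*$ the union of the leaky cells has expected $\nu$-measure $o(1)$.
\end{lemma}

\begin{proof}
Fix an interior point $y=\tau(x)$, and let $Q$ be a cell that contains it. Only boundedly many cells $Q'$ can be joined to $Q$ by a short edge. For $w\le R$, let $\chi(w)$ be the expected value of $\bar t^L$ on an edge of cost $w$ that joins the roots of two independent trees $\mathcal T_{z_\eta(x)}$. This function is continuous on $[0,R]$. Set $\chi(w)=0$ for $w>R$. Lemma~\ref{lem:loc}, the expansion \eqref{eq:taylor} and the convergence of the counting measures give
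\begin{equation}\label{eq:flux}
\frac{\E\,\bar t^L(Q,Q')}{nh^d}=\frac{(1-\eta)q_1q_2g^2}{\alpha\beta}\int_{\frac{Q-y}h}\int_{\frac{Q'-y}h}\chi\big((\xi-\xi')^\top\nabla\tau(x)^{-1}(\xi-\xi')\big)\,d\xi'\,d\xi+o(1).
\end{equation}
The rescaled cells vary with $n$, but the uniform bound on their boundary layers keeps the error of these Riemann sums $o(1)$. The same formula holds with $Q$ and $Q'$ exchanged, and the integral is symmetric in the two cells.

Both flows depend only on pairs within distance $O(h)$ of $y$. By \eqref{eq:es}, their variances are $O(nh^d)=o((nh^d)^2)$. Hence
\[
\frac1{n\nu(Q)}\sum_{Q'}\E\,|\bar t^L(Q,Q')-\bar t^L(Q',Q)|\to0 .
\]
The left side is at most $2$. Integrating over $y$ with respect to $\nu$ proves the first claim.

For the second claim, fix $\delta\ge1$. The whole sources of $Q$ within distance $\delta h$ of $\Omega_2\setminus Q$ have mass at most $C\delta2^{-k_0}n\nu(Q)$. Every other whole source of $Q$ reaches other cells only along edges of cost at least $\delta^2/C$. By \eqref{eq:apriori} and Lemma~\ref{lem:loc}, its expected flow along such edges is at most $C\delta^{-2}+o(1)$. Therefore
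\[
\limsup_{n\to\infty}\frac1{n\nu(Q)}\,\E\sum_{Q'\ne Q}\bar t^L(Q,Q')\le C(\delta2^{-k_0}+\delta^{-2}),
\]
with $C$ independent of $L$. Choose $\delta$ and then $k_*$ so that the right side is at most $1/4$ for $k_0\ge k_*$. The variance bound shows that $Q$ is leaky with probability $o(1)$. Integrate over $y$ again.
\end{proof}

\begin{lemma}\label{lem:hom}
We have $\mathcal E^*/n\to\int\phi(z(x))\,d\mu(x)$ in probability.
\end{lemma}

\begin{proof}
By \eqref{eq:lower}, only the upper bound remains. Take $k_0\ge k_*$. Balance $\bar t^L$, and then delete the flow in both directions between each leaky cell and the other cells. Call the result $t$. It satisfies $t(Q,Q')=t(Q',Q)$ for all cells, and Lemma~\ref{lem:flux} gives $\E\|\bar t^L-t\|_1=o(n)$. By \eqref{eq:trim}, \eqref{eq:apriori} and Lemma~\ref{lem:loc},
\[
\E\{\|t^L-t\|_1+\dft(t)\}\le CL^{-1/2}n+o(n).
\]

Let $t^\times$ be the part of $t$ that runs between different level-$k_0$ cells. We keep this part fixed. For each whole vertex $v$, subtract $t^\times(v)$ from its mass in its cell at every level $k\ge k_0$. The two sides of a level-$k_0$ cell lose the same amount, and this amount is at most half of their mass. By additivity, the same is true at all higher levels.

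The reduced masses depend only on $\mathcal S'$. Conditionally on $\mathcal S'$, they form a hierarchy that satisfies (H1)--(H3) for the graph $\mathcal S''$, provided that $k_0$ is large. Here $M$ does not depend on $L$ or $k_0$, and $\lambda$ is a fixed multiple of $\eta$. Apply Lemma~\ref{lem:comp} to $t-t^\times$, and add $t^\times$ back. With probability $1-o(1)$, this produces an exact flow on $\mathcal S$ that satisfies \eqref{eq:comp}.

Thus \eqref{eq:up} holds, and its error terms, divided by $n$, again have expectation at most \eqref{eq:small}, with $C$ now depending on $\eta$. Choosing $A$, $k_0$ and $L$ in this order yields
\[
\mathcal E^*/n\le\int\phi(z_\eta(x))\,d\mu(x)+o_P(1).
\]
Let $\eta\to0$ and use the continuity of $\phi$.
\end{proof}

Part (b) also needs the value of the dense problem. For continuous marginals the following expansion is known \citep{pal,conforti,cardoso}. We prove the discrete version, following the idea of \citet{cardoso} of completing a Gaussian sub-coupling by product couplings on cells.

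\begin{lemma}\label{lem:dense}
If $\theta>0$, then
\[
\OT_\eps(\ba,\bb)=c_n+\eps\Big\{\int\log\frac{\alpha\beta}{n^2(\pi\eps)^{d/2}\sqrt{fg}}\,d\mu-1+o(1)\Big\}.
\]
\end{lemma}

\begin{proof}
Define
\[
P_{ij}=\frac{a_ib_j\,e^{-w_{ij}/\theta_n}}{(\pi\eps)^{d/2}\sqrt{f(x_i)g(y_j)}} .
\]
The objective value of any plan $\T$ equals the claimed expression plus $\eps\sum T_{ij}\log(T_{ij}/P_{ij})$, with an $o(1)$ term that does not depend on $\T$. We must show that the minimum of this sum tends to zero.

Use the convergence of the counting measures, \eqref{eq:taylor} and the Gaussian tails. The ratios $\sum_jP_{ij}/a_i$ and $\sum_iP_{ij}/b_j$ are bounded, and they tend to one along vertices that approach an interior point. Hence the marginals of $P$ are within $o(1)$ of $\ba,\bb$ in $\ell_1$. By Jensen's inequality, the minimum is at least $-\log\sum P_{ij}=o(1)$.

For the upper bound, take $k_0=0$. The Riemann sums in \eqref{eq:flux}, with $\chi(w)$ proportional to $e^{-w/\theta}$, show that $\asym(nP)=o(n)$. Trimming and balancing $nP$, and dividing by $n$, gives a matrix $P'\le P$ of mass at least $1-\delta$, for some positive $\delta=o(1)$. Subtract the marginals of $(1-\delta)P'$ from the masses $m^Q/n$ of the whole vertices. The remaining masses $a^Q_i$ and $b^Q_j$ in a cell $Q$ have a common total $\delta_Q\ge\delta\nu(Q)$, and $\sum_Q\delta_Q\le2\delta$.

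Put $B_{ij}=\sum_Qa^Q_ib^Q_j/\delta_Q$. Then $\T=(1-\delta)P'+B$ is a plan. We have $B_{ij}\le Ca_ib_j/(\delta h^d)$, and $B_{ij}>0$ only if $w_{ij}\le C$. Hence $B\le CP/\delta$, and
\[
\sum T_{ij}\log\frac{T_{ij}}{P_{ij}}\le\sum(P_{ij}+B_{ij})\log\Big(1+\frac{B_{ij}}{P_{ij}}\Big)\le2\delta\{1+\log(1+C/\delta)\}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Feasibility does not depend on $\eps$, and it follows from Lemma~\ref{lem:hom}.

(a) The plan $T_{ij}=\mu(\mathcal A_i\cap\tau^{-1}\mathcal B_j)$ uses only pairs with $w_{ij}=o(1)$. Since all $w_{ij}\ge0$, it follows that $\OT(\ba,\bb)=c_n+o(h^2)$. Let $t=n\tT$, and let $\mathcal E^*_0$ be the optimal energy at temperature zero. Since $t_e\log t_e\ge-w_et_e-e^{-w_e}$, for large $n$ we have
\[
\mathcal E^*_0\le\sum_ew_et_e\le\frac{\mathcal E^*+\theta_n\Xi}{1-\theta_n}.
\]
By Lemma~\ref{lem:hom} and \eqref{eq:scale}, both bounds equal $n\{J(0)+o_P(1)\}$. Finally, $\langle\tT,\C\rangle=c_n+(h^2/n)\sum_ew_et_e$.

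(b) The correction in \eqref{eq:corr} equals $\eps\{\int\log(sq_1q_2/n^2)\,d\mu+o(1)\}$. Combining this with \eqref{eq:reduce} and Lemma~\ref{lem:dense} gives
\[
\frac{\widehat{\OT}_\eps(\ba,\bb)-\OT_\eps(\ba,\bb)}{h^2}=\frac{\mathcal E^*}n+\theta_n\int\log\frac{(\pi\theta_n)^{d/2}q_1q_2\sqrt{fg}}{\alpha\beta}\,d\mu+o(1).
\]
The argument of the logarithm equals $\rho\Lambda_{\theta_n}/\sqrt{\alpha\beta}$. By Lemma~\ref{lem:hom} and \eqref{eq:scale}, the right side converges in probability to $J(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}

(a) Put $U=q_1/\alpha$ and $V=q_2/\beta$. The normalization \eqref{eq:prod} gives $\int U\,d\mu=\int V\,d\mu=1$. Conversely, any positive continuous $U,V$ with this property arise by evaluating $q_1,q_2$ at the support points and normalizing. We have $J(0)=\int G\,(UV)^{-2/d}d\mu$. Since $\gamma+4\gamma/d=1$, H\"older's inequality gives
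\[
\int G^\gamma d\mu=\int\big\{G\,(UV)^{-2/d}\big\}^\gamma\,U^{2\gamma/d}\,V^{2\gamma/d}\,d\mu\le J(0)^\gamma .
\]
This is the argument that yields optimal point densities in quantization \citep{zador}. Equality holds exactly when $G(UV)^{-2/d}$, $U$ and $V$ are proportional, that is, when $U=V\propto G^\gamma$. By Theorem~\ref{thm:mf}, $G$ is positive and continuous, so this choice is admissible.

(b) Here $r=f/g=\det\nabla\tau\equiv1$, so $G$ equals $G_0=\mathsf m_d\,\omega_d^{-2/d}f^{-4/d}$. The power rule has $U=V=f^{\kappa-1}/\int f^\kappa dx$, which gives \eqref{eq:kappa}. Since $\gamma-1=-4\gamma/d$, the choice $\kappa=\gamma$ meets the equality condition in (a).

Let $\kappa\ne\gamma$ and $\kappa'=1-4\kappa/d$. Then $\max(\kappa,\kappa')>\gamma$, and
\[
\frac{J_\kappa}{J_*}=\frac{(\int f^\kappa)^{4/d}\int f^{\kappa'}}{(\int f^\gamma)^{1+4/d}} .
\]
This ratio is unchanged when $f$ is multiplied by a constant. Take $f=B$ on a set of volume $B^{-\gamma}\le1/2$, and $f=1$ elsewhere. Then $\int f^\gamma\le2$, while $\int f^t\ge\max(1/2,B^{t-\gamma})$ for every real $t$. The ratio therefore diverges as $B\to\infty$. Approximating $f$ by continuous functions with values in $[1,B]$ proves the claim.

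(c) For $\kappa=\gamma$, we still have $U=G_0^\gamma/\int G_0^\gamma d\mu$. Also $V\propto r^{1-\gamma}U$, so $V\ge r_0^{-2}U$. Let $g_-$ and $g_+$ be the minimum and maximum of $r^{2/d}\Psi_d(r,0)/\mathsf m_d$ over $r\in[1/r_0,r_0]$. Then $g_-G_0\le G\le g_+G_0$, and hence
\[
J_\gamma\le r_0^{4/d}g_+\Big(\int G_0^\gamma d\mu\Big)^{1/\gamma}\le r_0^{4/d}\,\frac{g_+}{g_-}\,J_* .
\]
By Theorem~\ref{thm:mf}, this factor is finite and tends to one as $r_0\to1$. \qed

\end{document}
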